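# Global minimization of robust Rayleigh quotients with Gaussian uncertainty directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust Rayleigh quotient problem in which both matrices vary in ellipsoids. The nominal $n\times n$ matrices are arbitrary with bounded norm, the denominator is uniformly positive definite, and the ellipsoids are spanned by $m=O(n)$ independent Gaussian matrices. For fixed $\varepsilon$ and large $n$, we prove that the global minimum can be found to additive accuracy $\varepsilon$, with probability $1-\varepsilon$, by solving a number of linear eigenvalue problems that is independent of $n$. One of two conditions is required. Either each nominal matrix carries Gaussian noise whose level is at least $\sqrt6$ times the longest semi-axis of its ellipsoid, or $m$ is at most an explicit effective dimension of the nominal pencil. The second condition allows ellipsoids of any fixed size. For a ball and an identity denominator, under nearly the same conditions, we also determine the optimal value and, below a critical radius, the position of the optimal eigenvalue. A positive fraction of the spectrum can lie below it. The constant $\sqrt6$ is sharp for the value formula.

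## 1 Introduction

The smallest eigenvalue of a symmetric pair $(A,B)$ with $B\succ0$ is the minimum of the Rayleigh quotient (RQ) $z^TAz/z^TBz$. When the matrices depend on parameters that are only known to lie in sets $\Omega$ and $\Gamma$, one minimizes the worst case instead:
$$\rho_*=\min_{z\ne0}\rho(z),\qquad \rho(z)=\max_{\mu\in\Omega,\ \xi\in\Gamma}\frac{z^TA(\mu)z}{z^TB(\xi)z}.\tag{1}$$

Bai, Lu and Vandereycken [1] showed that a minimizer at which the worst-case matrices $G(z)$ and $H(z)$ are smooth solves the nonlinear eigenvalue problem $G(z)z=\lambda H(z)z$. Their iterations converge to stationary points, usually after a few linear eigenvalue problems. They also found that $\lambda$ need not be the smallest eigenvalue of $(G(z),H(z))$. In their experiment on common spatial patterns it is the sixth of ten.

This leaves two questions. Can a bounded number of eigenvalue problems deliver the *global* minimum? And where in the spectrum does the optimal eigenvalue lie?

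Some assumption on the uncertainty is needed. If $A(\mu)=\sum\mu_iV_i$, $B=I$ and $\Omega$ is a ball, then $\rho_*=0$ exactly when the forms $z^TV_iz$ have a common nontrivial zero, which is NP-hard to decide [12]. We therefore let the directions $V_i$ be random and keep the nominal matrices arbitrary.

### 1.1 The model and the main result

A GOE matrix is symmetric, with independent centered normal entries of variance $1/n$ above the diagonal and $2/n$ on it. Let $W_A,W_B,V_1,\dots,V_m$ be independent GOE matrices, and split $\{1,\dots,m\}$ into $I_A$ and $I_B$. We consider
$$\begin{aligned}A(\mu)&=A+\sum_{i\in I_A}\mu_iV_i,& A&=A_0+\sigma_AW_A,&\Omega&=\Big\{\sum_{i\in I_A}\mu_i^2/d_i^2\le1\Big\},\\ B(\xi)&=B+\sum_{i\in I_B}\xi_iV_i,& B&=B_0+\sigma_BW_B,&\Gamma&=\Big\{\sum_{i\in I_B}\xi_i^2/d_i^2\le1\Big\}.\end{aligned}\tag{2}$$
The symmetric matrices $A_0,B_0$ and the semi-axes $d_i$ are deterministic and may depend on $n$. The noise levels $\sigma_A,\sigma_B\ge0$ are fixed. This idealizes the ellipsoids of [1, §5.2], whose directions come from fluctuations of sample covariance matrices. We assume that for a constant $C$,
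$$\|A_0\|,\ \|B_0\|,\ \sigma_A,\ \sigma_B,\ d_i,\ m/n\le C,\qquad B(\xi)\succeq I/C\ \text{ on }\Gamma\text{ with high probability.}\tag{3}$$

A sequence of symmetric matrices has *limit spectrum* $(\nu,\ell)$ if its eigenvalue distributions converge to $\nu$ and its smallest eigenvalues converge to $\ell$. For $\omega<\ell$ and $\sigma\geq0$, put
$$g_p(\omega)=\int\frac{d\nu(x)}{(x-\omega)^p},\qquad \omega_0=\sup\{\omega<\ell:\sigma^2g_2(\omega)\le1\},\qquad\alpha_*(\nu,\ell,\sigma)=\lim_{\omega\uparrow\omega_0}\frac{g_2(\omega)^3}{g_3(\omega)^2}.\tag{4}$$
Since $g_p'=pg_{p+1}$ and $g_p^2\le g_{p-1}g_{p+1}$,
$$g_1^2/g_2\ \text{ and }\ g_2^3/g_3^2\ \text{ are nonincreasing in }\omega.\tag{5}$$
So $\alpha_*\in[0,1]$ exists and is nondecreasing in $\sigma$. We call $\alpha_*n$ the *effective dimension*.

**Theorem 1 (Global minimization).** *Assume (2) and (3), and let $\mathcal I$ be a fixed compact interval that contains $\rho_*$ with high probability. Suppose that one of the following holds.*

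*(a) $d_i\le\sigma_A/\sqrt6$ for $i\in I_A$, and $d_i\le\sigma_B/\sqrt6$ for $i\in I_B$.*

*(b) For every $r\in\mathcal I$, and every subsequence along which $m/n\to\alpha$ and $A_0-rB_0$ has a limit spectrum $(\nu,\ell)$, we have $\alpha\le\alpha_*\big(\nu,\ell,(\sigma_A^2+r^2\sigma_B^2)^{1/2}\big)$.*

*Then for every $\varepsilon>0$ there is a randomized algorithm, with input $A,B,V_i,d_i$, that for all large $n$ returns $z$ with $\rho(z)\le\rho_*+\varepsilon$ with probability at least $1-\varepsilon$. It solves symmetric eigenvalue problems of order $n+O(1)$, whose number depends only on $\varepsilon$, $C$ and $\mathcal I$, and uses $O(n^3)$ further operations.*

Condition (a) places no further restriction on $A_0$, $B_0$ or $m$. Condition (b) needs no noise and allows ellipsoids of any fixed size. It holds, for example, in the following two cases.

- $A_0$ and $B_0$ are multiples of $I$ plus signals of rank $o(n)$, and $m\le n$. Here $\nu$ is a point mass, so $\alpha_*=1$.
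- $B(\xi)=I$, the matrix $A_0$ has relative gap $(\lambda_2-\lambda_1)/(\lambda_n-\lambda_1)\ge g$ for a constant $g>0$, and $m\le g^2n$. Here $\alpha_*\geq g^2$, because $g_3\le g_2/\operatorname{dist}(\omega,\operatorname{supp}\nu)$.

### 1.2 Background and related work

Earlier global results rely on convexity or on having few parameters. Robust discriminant analysis reduces to a convex program [14]. Problems with $m$ quadratic forms can be solved in $n^{O(m)}$ operations [2, 10]. Semidefinite relaxations are exact for certain random quadratic programs with few constraints [5]. In Theorem 1, $m$ may be proportional to $n$, and the relaxation need not be exact; see §7.

Our algorithm belongs to the family of Hessian descent methods introduced by Subag [21]. Montanari and Subag [15] developed such methods for rotation-invariant random equations, and proved them optimal among Lipschitz algorithms [16]. The true optimum of those models was studied with the replica method by Fyodorov [8] and Urbani [22]. Isotropic counterparts of our formulas (10) and (17) appear in [15] and [22], respectively.

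Our lower bound uses Guerra's interpolation [11] and Panchenko's theory of overlap arrays [19]. Related arguments have been used for nonconvex spin glasses [17] and for perceptrons [6]; see also [18].

### 1.3 Contributions and outline

A deterministic nominal matrix destroys rotation invariance, and its spectrum may have clusters, gaps and outliers. The main new step, Theorem 2, controls all such spectra through the single monotone quantity $g_2^3/g_3^2$. Both conditions of Theorem 1 come from it. We combine it with an algorithm that can exploit an isolated eigenvalue, and with a lower bound that holds for all penalty parameters.

In §2 we reduce (1) to penalized problems, and in §3 we locate the lowest eigenvalues of their Hessians. In §4 we study the differential equation that steers the algorithm of §5. Global optimality is proved in §6. The eigenvalue position and the sharpness of $\sqrt6$ are treated in §7.

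**Notations:** Eigenvalues are numbered in increasing order, and $\bar\lambda_K$ is the mean of the $K$ smallest. We write $|\cdot|$ for the Euclidean norm, $q_i(z)=z^TV_iz$ and $q=(q_1,\dots,q_m)$. With high probability (whp) means with probability tending to one as $n\to\infty$. Values at $\omega_0$ are left limits.

## 2 Basic properties

A standard net argument gives a constant $C_1$ such that, whp,
$$\|A\|,\|B\|\le C_1,\qquad\Big\|\sum\mu_iV_i\Big\|\le C_1|\mu|\quad\text{for all }\mu\in\mathbb R^m.\tag{6}$$
On this event, $q$ and its derivatives are bounded on the unit ball.

### 2.1 Reduction to quadratic penalties

Fix $r\in\mathcal I$. For unit $z$, let $f(z)=\max_{\mu,\xi}z^T(A(\mu)-rB(\xi))z$. After replacing $d_i$ by $|r|d_i$ for $i\in I_B$, we have
$$f(z)=z^TSz+\sum_{e\in\{A,B\}}\Big(\sum_{i\in I_e}d_i^2q_i(z)^2\Big)^{1/2},\qquad S=D+\sigma W.\tag{7}$$
Here $D=A_0-rB_0$, $\sigma^2=\sigma_A^2+r^2\sigma_B^2$, and $W$ is GOE.

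We make two modifications, each of which changes $f$ by $O(\varepsilon)$. First, we add $\varepsilon$ times an independent GOE matrix to $S$, so that $\sigma\ge\varepsilon$. Second, we round each $d_i$ down to a multiple of $\varepsilon$ and discard the zeros. The indices then fall into a bounded number $k$ of blocks $I_j$. Block $j$ has a common semi-axis $d_j$ and belongs to one ellipsoid $e(j)$.

For $\chi\in(0,\infty)^k$, define
$$\Phi_\chi(z)=z^TSz+\sum_j\frac{s_j(z)}{2\chi_j},\qquad s_j(z)=\sum_{i\in I_j}q_i(z)^2.\tag{8}$$
For $\tau=(\tau_A,\tau_B)>0$, put $\chi_j(\tau)=\tau_{e(j)}/d_j^2$. Since $x\le x^2/(2\tau)+\tau/2$,
$$f(z)\le\Phi_{\chi(\tau)}(z)+\tfrac12(\tau_A+\tau_B).\tag{9}$$
For each unit $z$, the two sides differ by at most $2\varepsilon$ for some $\tau$ in a fixed finite grid.

### 2.2 The edge function

From now on until §6.3, we assume that $D$ has limit spectrum $(\nu,\ell)$, that $|I_j|/n\to\alpha_j\geq 0$, and that $g_2(\omega_0)<\infty$. If $\sigma>0$, then $g_2(\omega_0)\le\sigma^{-2}$ automatically.

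Let $\gamma_0=g_1(\omega_0)\le g_2(\omega_0)^{1/2}$. Each $\gamma\in(0,\gamma_0]$ equals $g_1(\omega)$ for a unique $\omega\le\omega_0$, and we set $\psi(\gamma)=\omega-\sigma^2\gamma$. For $t,w\ge0$ and $c\in[0,\infty)^k$, let
$$L(\gamma)=\psi(\gamma)-w\gamma+\sum_j\frac{2\alpha_jtc_j}{1+2tc_j\gamma},\qquad\Lambda(t,c,w)=\max_{0<\gamma\le\gamma_0}L(\gamma).\tag{10}$$

**Lemma 1.** *The maximizer $\gamma(t,c,w)$ in (10) is unique. If it is less than $\gamma_0$, then it is smooth in $(t,c,w)$ and*
$$\frac1{g_2(\omega)}=\sigma^2+w+\sum_j\frac{4\alpha_jt^2c_j^2}{(1+2tc_j\gamma)^2}.\tag{11}$$
*On bounded sets, $\gamma(t,c,w)$ and $\nabla\Lambda$ are Lipschitz, with constants that depend on $\nu$ only through a bound on $g_2(\omega_0)$. The gradient of $\Lambda$ is obtained by differentiating $L$ with $\gamma$ fixed.*

*Proof.* Let $\kappa_j=2tc_j\gamma/(1+2tc_j\gamma)$. Then
$$\Psi(\gamma):=\gamma^2L'(\gamma)=g_1^2/g_2-(\sigma^2+w)\gamma^2-\sum_j\alpha_j\kappa_j^2 .$$
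By (5), $\Psi$ is nonincreasing, and $\Psi(0+)=1$. Its zeros are the solutions of (11). At a zero,
$$\Psi'\le-2\gamma\min_j(1-\kappa_j)/g_2(\omega_0).$$
So there is at most one zero, and the maximizer is unique and continuous.

The derivatives of $\Psi$ in $(t,c,w)$ are $O(\gamma^2)$. The implicit function theorem therefore bounds the gradient of the maximizer wherever it is below $\gamma_0$. The claims on $\Lambda$ follow from the envelope theorem. □

## 3 The second-order matrices

With $c_j=1/\chi_j$, half the Hessian of $\Phi_\chi$ is
$$M(z,c)=S+\sum_jc_jH_j(z),\qquad H_j(z)=\tfrac14\nabla^2s_j(z)=\sum_{i\in I_j}\big(q_i(z)V_i+2V_izz^TV_i\big).\tag{12}$$
For a ball of radius $\delta$ and $c=\delta/|q(z)|$, this is the second-order matrix of [1, Theorem 2], up to a term of rank one. The next lemma, proved in Appendix A, describes its lowest eigenvalues for a fixed $z$.

**Lemma 2.** *Let $P$ be deterministic, with bounded norm and limit spectrum $(\nu_P,\ell_P)$, and put $G_P(\omega)=\int(x-\omega)^{-1}d\nu_P$. Let $X=\sqrt w\,W'+2J^T\Delta J$. Here $W'$ is GOE, $J$ is independent of it with i.i.d. $N(0,t/n)$ entries, and $\Delta$ is diagonal with entry $c_j$ on $I_j$. For $\omega<\ell_P$, set*
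$$\mathcal L(\omega)=\omega-wG_P(\omega)+\sum_j\frac{2\alpha_jtc_j}{1+2tc_jG_P(\omega)}.$$
*Then, in probability, $P+X$ has a limit spectrum with $\ell_{P+X}=\sup\mathcal L$, and $G_{P+X}(\mathcal L(\omega))=G_P(\omega)$ wherever $\mathcal L'(\omega)>0$. If $K$ is fixed and $\lambda_K(P)\to\ell_P$, then also $\lambda_K(P+X)\to\sup\mathcal L$.*

Taking $P=D$ and $X=\sigma W$ shows that $\ell_S=\psi(\gamma_0)$ and that $\psi$ is the inverse of $G_S$. We condition on $S$ and treat it as deterministic. For $P=S$, we then have $\sup\mathcal L=\Lambda(t,c,w)$.

The algorithm chooses $z$ after seeing the data, so we need a statement that is uniform in $z$. Averaging over $K$ eigenvalues provides it. Write $\hat\Lambda(t,c,s)=\Lambda(t,c,\sum_jc_j^2s_j)$.

**Lemma 3.** *For every $\theta>0$ and $\bar c$ there is $K_0$, depending only on these and on the bounds above, with the following property. If $K\ge K_0$ and $\lambda_K(S)\to\ell_S$, then whp*
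$$\big|\bar\lambda_K(M(z,c))-\hat\Lambda(|z|^2,c,s(z))\big|\le\theta\qquad\text{for all }|z|\le1,\ c\in[0,\bar c]^k.$$

*Proof.* Fix $z$ and $c$, and let $\Pi$ project onto $z^\perp$. The objects $q_i(z)$, $\Pi V_iz$ and $\Pi V_i\Pi$ are independent. Hence, given $q(z)$, the matrix $\Pi M\Pi$ has the law of $\Pi(S+X)\Pi$, with $t=|z|^2$ and $w=\sum c_j^2s_j(z)$. By interlacing, compressing a symmetric matrix $M$ to a subspace $U$ gives
$$|\bar\lambda_K(M|_U)-\bar\lambda_K(M)|\le2\|M\|\operatorname{codim}(U)/K.\tag{13}$$

Take a $\theta$-net for $(z,c)$ with at most $e^{an}$ points. Choose $a'$ such that $\|W'\|,\|J\|\le a'$ with probability at least $1-e^{-2an}$. The function $\bar\lambda_K$ is $K^{-1/2}$-Lipschitz in the Frobenius norm. So on this event, $\bar\lambda_K(S+X)$ is $a''(Kn)^{-1/2}$-Lipschitz in the underlying standard normal variables, with $a''$ independent of $K$.

Apply Gaussian concentration to a Lipschitz extension. A deviation of $\theta$ from its median has probability at most $2\exp(-\theta^2Kn/2a''^2)$, which is below $e^{-2an}$ for large $K$. By Lemma 2 the median tends to $\Lambda$, uniformly for bounded $(t,c,w)$ by equicontinuity.

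A union bound and (13) prove the claim on the net, with error $O(\theta)$. It extends to all $(z,c)$ by (6) and Lemma 1. □

## 4 Penalty schedules

The algorithm moves from the origin to the unit sphere, with time $t=|z|^2$, and increases the penalties on the way.

**Definition 1 (Schedule).** *A schedule for $\chi\in(0,\infty)^k$ is a solution on $[0,1]$ of*
$$y'=-2\gamma,\quad y(1)=0,\qquad w_j'=\frac{4\alpha_jt}{h_j^2},\quad w_j(0)=0,\tag{14}$$
*where $c_j=1/(\chi_j+y)$, $w=\sum_jw_j$, $\gamma=\gamma(t,c,w)$ and $h_j=\chi_j+y+2t\gamma$.*

Along a schedule we write $\Lambda(t)=\Lambda(t,c(t),w(t))$. Lemma 1 gives
$$t\Lambda'=\sum_j\Big(\frac{2\alpha_jt}{h_j}-t\gamma w_j'\Big)=\sum_j\frac{w_j'}{2c_j}.$$
Hence $t\Lambda-\sum_jw_j/(2c_j)$ has derivative $\Lambda+\gamma w$, and
$$E:=\int_0^1\Big(\psi(\gamma)+\sum_j\frac{2\alpha_jt}{h_j}\Big)dt=\int_0^1(\Lambda+\gamma w)\,dt=\Lambda(1)-\frac12\sum_j\chi_jw_j(1).\tag{15}$$

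**Lemma 4.** *There are a bounded $\tau\ge\varepsilon$ and a schedule for $\chi(\tau)$ such that, for $e\in\{A,B\}$,*
$$\Sigma_e:=\sum_{e(j)=e}w_j(1)/d_j^2\le1,\qquad\text{with equality unless }\tau_e=\varepsilon.\tag{16}$$

*Proof.* Solve (14) forward from $y(0)=y_0\in[0,2\gamma_0]$, using $\max(y,0)$ in $c_j$ and $h_j$. By Lemma 1 the solution is unique and continuous in $(y_0,\tau)$. Since $\Sigma_e\le2\sum_j\alpha_jd_j^2/\tau_e^2$, there is a constant $\bar\tau$ such that $\Sigma_e<1$ when $\tau_e=\bar\tau$.

Map $y_0$ to $2\int_0^1\gamma$, and map $\tau_e$ to the point of $[\varepsilon,\bar\tau]$ nearest to $\tau_e+\Sigma_e-1$. Brouwer's theorem gives a fixed point. There $y(t)=2\int_t^1\gamma\ge0$, and (16) holds. □

The lower bound in §6 requires $\gamma$ to be concave in $t$. This is where the two conditions of Theorem 1 enter.

**Theorem 2 (Concavity).** *Along every schedule, $\gamma$ is nonincreasing. It is concave if $w(1)\le\sigma^2/6$, or if $\sum_j\alpha_j\le\alpha_*(\nu,\ell,\sigma)$.*

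*Proof.* If all $\alpha_j$ vanish, $\gamma$ is constant. Otherwise, put $v=tw'$ and $u=\sigma^2+w+v$, and consider an interval on which $\gamma<\gamma_0$. There, (11) reads $g_2(\omega)u=1$. Define
$$x=-\gamma',\qquad\eta=\frac{g_2^{3/2}}{g_3},\qquad b_j=\frac{2t}{h_j\sqrt u},\qquad Q_p=\sum_j\frac{\alpha_j}{\eta^2}(\eta b_j)^p.$$
Since $g_2^2\le g_1g_3$, we have $\eta b_j\le2t\gamma/h_j<1$. Therefore $Q_4\le Q_3\le Q_2=v/u<1$.

Differentiating $u=1/g_2$ gives $u'=2xu^{3/2}/\eta$. Since $h_j'=-2tx$, differentiating $u=\sigma^2+w+v$ gives $u'=3uQ_2/t+2xu^{3/2}Q_3/\eta$. Thus
$$x=\frac{\eta a}{t\sqrt u}>0,\qquad a:=\frac{3Q_2}{2(1-Q_3)}=\frac{tu'}{2u}.\tag{17}$$
Consequently $\gamma=\gamma_0$ on some interval $[0,t_0]$, and $\gamma$ decreases strictly afterwards. It remains to show that $x$ is nondecreasing on $(t_0,1]$.

On this interval $\omega$ decreases, so $\eta$ is nondecreasing by (5). Moreover, $t(\log b_j)'=1-a+a\eta b_j$. It follows that
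$$t(\log Q_2)'=2(1-a)+2aQ_3/Q_2,\qquad tQ_3'\ge3(1-a)Q_3+3aQ_4.$$
Insert these into the logarithmic derivative of (17) and drop the nonnegative term $t(\log\eta)'$. This gives
$$2(1-Q_3)^2\,t(\log x)'\ge2(1-Q_3)(1+5Q_3)-9Q_2(1-Q_4).\tag{18}$$

Suppose first that $\sum\alpha_j\le\alpha_*$. Since $\alpha_*\le\eta^2$, the weights $\alpha_j/\eta^2$ have total mass at most one. Write $Q_3=s^3$. Hölder's inequality gives $Q_2\le s^2$, and Cauchy–Schwarz gives $Q_2Q_4\ge s^6$. So the right side of (18) is at least
$$2-9s^2+8s^3-s^6=(1-s)^3(2+6s+3s^2+s^3)\ge0.$$

Suppose next that $w(1)\le\sigma^2/6$. Fix $t>t_0$, and let $\bar Q<1$ be the supremum of $Q_3$ on $(t_0,t]$. The quantity $v'/w'=t(\log v)'$ equals $2$ before $t_0$ and $(2+Q_3)/(1-Q_3)$ after it. Hence $v\le w(2+\bar Q)/(1-\bar Q)$ on $[0,t]$. As $u\ge7w+v$, we obtain
$$Q_3\le Q_2\le\frac{2+\bar Q}{9-6\bar Q}\qquad\text{on }(t_0,t].$$
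Taking the supremum gives $(3\bar Q-1)(\bar Q-1)\ge0$, so $\bar Q\le1/3$.

Then $Q_2\le1/3$ and $a\le3/4$. So every $b_j$ increases, $Q_3$ is nondecreasing, and $\bar Q=Q_3(t)$. For $Q_3\le1/3$,
$$9Q_2\le\frac{3(2+Q_3)}{3-2Q_3}\le2+3Q_3\le2(1-Q_3)(1+5Q_3).$$
Again the right side of (18) is nonnegative. □

## 5 An eigenvector iteration

**Algorithm 1** Hessian descent with a penalty schedule.

Input: $S$, the $V_i$, integers $N$ and $K$, and penalties $c(l/N)$ for $0\le l<N$.

Set $z=0$, and for $l=0,\dots,N-1$:

1. Let $U$ be the orthogonal complement of $z$, $Sz$ and $\nabla s_1(z),\dots,\nabla s_k(z)$.
2. Compute orthonormal eigenvectors $u_1,\dots,u_K$ for the $K$ smallest eigenvalues of $M(z,c(l/N))|_U$.
3. Set $v=K^{-1/2}\sum_a\pm u_a$ with independent random signs, and $z\leftarrow z+v/\sqrt N$.

Output: the unit vector $z$.

**Theorem 3 (Attainability).** *Take any schedule for $\chi$, and let $\varepsilon'>0$. For large $n$, a bounded number of runs of Algorithm 1 on modified data produces, with probability at least $1-\varepsilon'$, a unit vector with $\Phi_\chi(z)\le E+\varepsilon'$. The procedure depends only on $\varepsilon'$, the blocks, and bounds on the data, on $g_2(\omega_0)$ and on $\chi_j^{\pm1}$.*

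*Proof.* **Step 1: the case $\lambda_K(S)\to\ell_S$.** Fix a large $N$ and a small $\theta$, and then take $K$ large. Consider one iteration, with $t=|z|^2=l/N$.

The function $c\mapsto\bar\lambda_K(M(z,c)|_U)$ is concave, and the numbers $K^{-1}\sum_au_a^TH_ju_a$ form a supergradient at $c(t)$. By Lemma 3 and (13), this function is within $2\theta$ of $\hat\Lambda$. Comparing its values at $c(t)$ and $c(t)\pm\sqrt\theta\,e_j$ shows that the supergradient is within $O(\sqrt\theta)$ of
$$\partial_{c_j}\hat\Lambda=-2\gamma c_js_j+\frac{2\alpha_jt}{(1+2tc_j\gamma)^2}.$$

Over the random signs, $v^TH_jv$ has the $j$th entry of the supergradient as its mean, and has variance $O(1/K)$. So with probability at least $1/2$, in all iterations,
$$v^TH_jv=\partial_{c_j}\hat\Lambda+O(\sqrt\theta),\qquad v^TMv=\hat\Lambda+O(\theta).$$

The choice of $U$ removes all first-order terms. The update therefore increases $z^TSz$ by $v^TSv/N$, and $s_j$ by $2v^TH_jv/N+O(N^{-3/2})$. Thus $s(z)$ follows a perturbed Euler scheme for the Lipschitz system
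$$s_j'=2\,\partial_{c_j}\hat\Lambda(t,c(t),s),\qquad s_j(0)=0.$$
By (14), its solution is $s_j=w_j/c_j^2$. Gronwall's inequality bounds the error by $O(\sqrt\theta+N^{-1/2})$.

Since $c_j'=2\gamma c_j^2$, the quantity $z^TSz+\frac12\sum c_j(t)s_j(z)$ grows at the rate $\Lambda+\gamma w$, up to the same error. By (15), the output satisfies $\Phi_\chi(z)\le E+O(\sqrt\theta+N^{-1/2})$.

Rounding the penalties to a grid of mesh $\theta$ preserves this estimate. We may therefore try all of the finitely many rounded tables, without knowing the schedule.

**Step 2: padding.** In general, let $e$ be a unit eigenvector for $\lambda_1(S)$. Replace $S$ by $S\oplus\lambda_1(S)I_{K-1}$, and extend each $V_i$ by fresh Gaussian entries. Step 1 applies to the padded data.

The law of the padded data is invariant under rotations of $F=\operatorname{span}(e)\oplus\mathbb R^{K-1}$. Conjugate the data by a uniformly random rotation of $F$, run the algorithm, and rotate the output back. The rotated data are independent of the rotation. So the direction of the $F$-component of the result is uniform, and independent of the value attained.

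With constant probability this direction is within $\theta$ of $e$. Projecting onto $\mathbb R^n$ and normalizing then changes $\Phi_\chi$ by $O(\theta)$. Hence the success probability $\pi(V)$, conditional on $V=(V_i)$, satisfies $\mathbb E\pi(V)\ge\pi_0$ for a constant $\pi_0>0$.

**Step 3: amplification.** Apply Step 2 to $V'=\sqrt{1-\theta^2}\,V+\theta V''$, where $V''$ is a fresh copy of $V$. By (6), this changes $\Phi_\chi$ by $O(\theta)$.

Let $p=1-\sqrt{1-\theta^2}$. Borell's reverse hypercontractive inequality [4] states that $\mathbb E f_1(V)f_2(V')\ge\|f_1\|_p\|f_2\|_p$ for nonnegative $f_1,f_2$. Take $f_2=\pi$, and let $f_1$ be the indicator of $\mathcal B=\{V:\mathbb E[\pi(V')\mid V]\le b\}$. Then
$$b\,\mathbb P(\mathcal B)\ge(\pi_0\mathbb P(\mathcal B))^{1/p}.$$
So $\mathbb P(\mathcal B)\le\varepsilon'/3$ for a small constant $b$. Outside $\mathcal B$, one of $\lceil b^{-1}\log(3/\varepsilon')\rceil$ independent repetitions succeeds with probability at least $1-\varepsilon'/3$. □

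## 6 Global optimality

**Theorem 4 (Lower bound).** *Take a schedule for $\chi$ along which $\gamma$ is concave. For every fixed $\tilde\chi\in(0,\infty)^k$, whp*
$$\min_{|z|=1}\Phi_{\tilde\chi}(z)\ge\Lambda(1)-\frac12\sum_j\tilde\chi_jw_j(1)-o(1).$$

The penalty $\tilde\chi$ is arbitrary, and its own schedule need not be concave. This is needed under condition (a).

### 6.1 Facts from spin glass theory

Let $\zeta$ be the distribution function of a law with finitely many atoms in $[0,1)$, the largest being $\bar t$. The associated Ruelle cascade consists of random weights $v_a$ on the leaves of a tree, with overlaps $T_{aa'}$ that take these atoms as values and satisfy $T_{aa}=\bar t$. Let $F_a$ be a Gaussian field whose coordinates are independent with covariance $p(T_{aa'})$, where $p$ is nondecreasing and $p(0)=0$. We use three facts from [19].

**(F1)** The value $\mathbb E\log\sum_av_ae^{X(F_a)}$ is obtained by applying $X\mapsto\zeta^{-1}\log\mathbb Ee^{\zeta X}$ to the successive Gaussian increments, from $\bar t$ down to $0$. Here $\zeta$ takes its value on the corresponding interval, and $\zeta=0$ means expectation. Given the root increment, the variance of the logarithm is bounded in terms of $\zeta$ alone. Under the weights tilted by $e^{X(F_a)}$, the averaged law of $T_{aa'}$ is still $\zeta$. See [19, Theorem 2.9, Lemma 3.6, Theorem 4.4].

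**(F2)** Add to a Hamiltonian the term $n^{1/3}\sum_{l\ge1}2^{-l}x_lZ_l(z)$, where the $Z_l$ are independent Gaussian fields with covariance $(z^Tz')^l$. Suppose the log-partition function has variance $O(n)$, uniformly for $x_l\in[0,3]$. Then the overlaps $R=z^Tz'$ of Gibbs samples satisfy the Ghirlanda–Guerra identities asymptotically, on average over $x_l\in[1,2]$. See [19, Theorem 3.2 and §3.4].

**(F3)** An overlap array that satisfies these identities is, off the diagonal, a limit in law of the arrays of Ruelle cascades. See [19, Theorems 2.13–2.17].

For quadratic $X$, the recursion in (F1) is explicit. If $Z$ is standard normal and $\zeta\kappa s<1$, then
$$\frac1\zeta\log\mathbb E\,e^{\zeta\kappa(x+\sqrt sZ)^2/2}=\frac{\kappa_sx^2}2+\frac12\int_0^s\kappa_{s'}\,ds',\qquad\frac1{\kappa_s}=\frac1\kappa-\zeta s.\tag{19}$$

### 6.2 Proof of Theorem 4

Fix a large $\beta$ and a distribution function $\zeta$ as above, and let $T$ have law $\zeta$. Define
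$$h_j^\zeta(t)=\chi_j+\beta\big(1-\mathbb E\max(t^2,T^2)\big)=\chi_j+2\beta\int_t^1s\zeta(s)\,ds,\qquad w_j^\zeta(t)=\int_0^t\frac{4\alpha_js\,ds}{h_j^\zeta(s)^2}.$$
Put $w^\zeta=\sum_jw_j^\zeta$ and $p(t)=\beta^2tw^\zeta(t)$.

**Step 1: interpolation.** The field $Y=\sqrt{n/2}\,q_i$ has covariance $R^2$. Let $Y_{ji}$ be independent copies of it, and let $\pi_j(s)$ be independent Poisson processes of rate $\alpha_jn$. For $s\in[0,1]$, unit $z$ and $F_a\in\mathbb R^n$, consider
$$\mathcal H_s(z,a)=-\frac{\beta n}2z^TSz-\sum_j\sum_{i\le\pi_j(s)}\frac{\beta Y_{ji}(z)^2}{2\tilde\chi_j}+\sqrt{(1-s)n}\,F_a^Tz,$$
with the perturbation of (F2) added. Let $\varphi(s)=\frac1n\mathbb E\log\sum_av_a\int e^{\mathcal H_s}dz$, where $dz$ is the uniform probability measure, and let $\langle\cdot\rangle$ be the Gibbs average. The perturbation changes $\varphi$ by $o(1)$. Differentiating the Poisson law and integrating by parts gives
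$$\varphi'(s)=\sum_j\alpha_jU_j-\tfrac12p(\bar t)+\tfrac12\mathbb E\langle p(T)R\rangle,\qquad U_j=\mathbb E\log\big\langle e^{-\beta Y^2/2\tilde\chi_j}\big\rangle,$$
where $Y$ is a fresh copy.

By Jensen's inequality, adding one term $Y$ changes the log-partition function by at most $\beta\langle Y^2\rangle/2\tilde\chi_j$. This is bounded in $L^2$. The Poisson and Gaussian Poincaré inequalities, together with (F1), therefore give variance $O(n)$. So (F2) applies.

**Step 2: the cost of one term.** We claim that, for fixed $s$ and on average over $(x_l)$,
$$U_j=-\beta\int_0^1\frac{t\,dt}{\tilde h_j(t)}+o(1),\qquad\tilde h_j(t)=\tilde\chi_j+\beta\big(1-\mathbb E\langle\max(t^2,R^2)\rangle\big).\tag{20}$$

The moments of $\langle e^{-\beta Y^2/2\tilde\chi_j}\rangle\in(0,1]$ are expectations of continuous functions of finitely many overlaps, and its logarithm is bounded in $L^2$. So $U_j$ is continuous in the law of the overlap array, as is the integral in (20).

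By (F2), compactness and (F3), it suffices to check (20) for a cascade. The variance of $Y$ that the cascade leaves over is independent across samples, so it forms a last level with parameter $1$. Formula (19), started from $\kappa=-\beta/\tilde\chi_j$, gives the coefficient $-\beta/\tilde h_j(t)$ at variance $t^2$. This proves (20).

**Step 3: convexity.** We have $1/\tilde h\ge1/h-(\tilde h-h)/h^2$ and
$$\max(t^2,R^2)\ge\max(t^2,T^2)+2T(R-T)\mathbf 1_{T>t}.$$
By (F1), $T$ has law $\zeta$ under $\mathbb E\langle\cdot\rangle$. Using both inequalities in (20), with $h=h_j^\zeta$, yields
$$\sum_j\alpha_jU_j\le-\frac\beta2\Theta-\frac12\mathbb E\langle p(T)(R-T)\rangle+o(1),$$
where
$$\Theta=\sum_j\Big(\int_0^1\frac{2\alpha_jt}{h_j^\zeta}\,dt-\frac{\tilde\chi_j-\chi_j}2\,w_j^\zeta(1)\Big).$$
The terms containing $R$ cancel in $\varphi'$. Integrating in $s$,
$$\varphi(1)\le\varphi(0)-\frac\beta2\Theta-\frac12\big(p(\bar t)-\mathbb E[Tp(T)]\big)+o(1).$$

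**Step 4: the endpoints.** Choose $\bar b$ such that $b(t)=\bar b+\int_t^{\bar t}\beta\zeta\,d(tw^\zeta)$ satisfies $b(0)<\ell_S$. Write $S=\bar bI+(S-\bar bI)$, and compare the sphere of radius $\sqrt n$ with the shell $n\le|x|^2\le n+1$.

Across the shell, the quadratic term changes by $O(\beta)$. The exponential of the linear term, symmetrized in $\pm x$, increases with the radius. For large $n$ the shell has volume at least $(2\pi)^{n/2}$. Enlarging the shell to $\mathbb R^n$, and taking $\beta$ so large that $\beta(S-\bar bI)\succeq I$, we get
$$\log\int e^{-\beta nz^TSz/2+\sqrt nF^Tz}\,dz\le-\frac{\beta n\bar b}2+\frac1{2\beta}F^T(S-\bar bI)^{-1}F+O(\beta).$$
Apply (F1) and (19) to each coordinate in an eigenbasis of $S$. This gives
$$\varphi(0)\le-\frac{\beta\bar b}2+\frac\beta2\int_0^{\bar t}G_S(b(t))\,d(tw^\zeta)+o(1).$$

At $s=1$, replacing $\pi_j(1)$ by $|I_j|$ changes $\varphi$ by $o(1)$. By the Efron–Stein inequality, $\frac1n\log\int e^{-\beta n\Phi_{\tilde\chi}/2}dz=\varphi(1)+o(1)$ whp. Restricting the integral to a cap of radius $1/\beta$ and using (6), this quantity is at least $-\frac\beta2\min\Phi_{\tilde\chi}-O(\log\beta)$.

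Combining these bounds and integrating $\mathbb E[Tp(T)]$ by parts, we obtain whp
$$\begin{aligned}\min\Phi_{\tilde\chi}\ge{}&\bar b-\int_0^{\bar t}G_S(b)\,d(tw^\zeta)+\beta(1-\bar t)\,\bar t\,w^\zeta(\bar t)+\int_0^{\bar t}\beta\zeta\,d(t^2w^\zeta)\\&+\Theta-O(\beta^{-1}\log\beta)-o(1).\end{aligned}\tag{21}$$
By approximation, (21) holds for every law $\zeta$ on $[0,\bar t]$.

**Step 5: the choice of $\zeta$.** Since $\gamma$ is Lipschitz, nonincreasing and concave, $x=-\gamma'$ is bounded, nonnegative and nondecreasing. So for large $\beta$ we may take $\bar t=1-\gamma(1)/\beta$ and $\zeta=x/\beta$ on $[0,\bar t)$. As $\beta\to\infty$, we have $h_j^\zeta\to h_j$ on $[0,1)$ and $w_j^\zeta\to w_j$.

Where $x>0$, equation (11) says that $\psi'(\gamma)=(tw)'$. Take $\bar b=\psi(\gamma(1))-\theta$ with $\theta>0$. Then $b(t)\to\psi(\gamma(t))-\theta$. In particular $b(0)<\ell_S$ for large $\beta$, and $G_S(b)\le\gamma$ in the limit.

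The first line on the right of (21) therefore has a limit of at least
$$\bar b-\int_0^1\gamma\,d(tw)+\gamma(1)w(1)+\int_0^1x\,d(t^2w)=\bar b+\int_0^1tx\,d(tw)=\int_0^1\psi(\gamma)\,dt-\theta.$$
Add the limit of $\Theta$, use (15), and let $\theta\to0$. □

### 6.3 Proof of Theorem 1

Take a grid of mesh at most $\varepsilon$ in $\mathcal I$ that includes the endpoints. For each grid point $r$, form (7), modify it as in §2.1, and run the procedure of Theorem 3 with $\varepsilon'=\varepsilon^2$. Among all vectors produced, return the one with the smallest $\rho(z)$. Each iteration costs one eigenvalue problem and $O(n^3)$ further operations.

This algorithm does not depend on any limit spectrum. It therefore suffices to prove its correctness along subsequences on which the assumptions of §2.2 hold at every grid point.

Fix $r$, and take $\tau$ and the schedule from Lemma 4. Under (a), inequality (16) gives $w(1)\le(\sigma_A^2+r^2\sigma_B^2)/6\le\sigma^2/6$. Under (b), we have $\sum\alpha_j\le\alpha_*$, since the modifications only increase $\sigma$ and discard indices. In both cases $\gamma$ is concave by Theorem 2.

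Apply Theorem 4 with $\tilde\chi=\chi(\tilde\tau)$, for each $\tilde\tau$ in the grid following (9). Whp,
$$\min f\ge\min_{\tilde\tau}\Big(\Lambda(1)+\frac12\sum_e\tilde\tau_e(1-\Sigma_e)\Big)-3\varepsilon\ge\Lambda(1)-3\varepsilon.$$
On the other hand, by (9), (15) and (16), the vector of Theorem 3 satisfies
$$f(z)\le\Lambda(1)+\frac12\sum_e\tau_e(1-\Sigma_e)+\varepsilon\le\Lambda(1)+2\varepsilon.$$
So with probability $1-O(\varepsilon)$, every $f$ is minimized to within $O(\varepsilon)$.

Let $r$ be the smallest grid point with $r\ge\rho_*$. The unmodified $f$ then has $\min f\le0$, so some computed $z$ has $f(z)\le O(\varepsilon)$. By (3), $\rho(z)\le r+O(\varepsilon)\le\rho_*+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 7 Applications

In this section $B(\xi)=I$, $\Omega$ is a ball of fixed radius $\delta>0$, and $m/n\to\alpha>0$. We write $\sigma=\sigma_A$, and assume that $A_0$ has limit spectrum $(\nu,\ell)$ with $g_2(\omega_0)<\infty$.

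For unit $z$, we have $\rho(z)=z^TAz+\delta|q(z)|$. If $q(z)\ne0$, then $z$ is regular in the sense of [1], and $G(z)=A(\delta q(z)/|q(z)|)$.

### 7.1 The eigenvalue ordering

Using (10) with $D=A_0$ and one block, solve
$$\chi'=-2\gamma,\qquad w'=\frac{4\alpha t}{(\chi+2t\gamma)^2},\qquad\gamma=\gamma(t,1/\chi,w),\qquad\chi(0)=1,\quad w(0)=0,\tag{22}$$
on the maximal interval $[0,t_c)$ on which $\chi>0$. Let $\delta_c^2=w(t_c-)\in(0,\infty]$. Define $t_*$ by $w(t_*)=\delta^2$ if $\delta<\delta_c$, and put $t_*=t_c$ otherwise. Finally, set $\rho_\infty=\lim_{t\uparrow t_*}\Lambda(t,1/\chi,w)$.

**Theorem 5 (Value and position).** *Suppose that $\delta<\sigma/\sqrt6$ or $\alpha\le\alpha_*(\nu,\ell,\sigma)$. Then the following hold, with all limits in probability.*

*(a) $\rho_*\to\rho_\infty$.*

*(b) If $\delta<\delta_c$, then whp every global minimizer $z_*$ is regular. The fraction of eigenvalues of $G(z_*)$ below $\rho_*$ tends to $\nu_\delta((-\infty,\rho_\infty))$. Here $\nu_\delta$ is the free convolution of $\nu$ with the semicircle law of variance $\sigma^2+\delta^2$.*

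*(c) If $\delta>\delta_c$, then $|q(z_*)|\to0$, uniformly over unit global minimizers.*

*Proof.* (a) Fix $0<t<t_*$. Dividing time and $\chi$ by $t$ turns (22) into a schedule for $\chi(t)/t$. It is concave by Theorem 2. As in §6.3, Theorems 3 and 4 give
$$\Lambda(t)-o(1)\le\rho_*\le\Lambda(t)+\big(\delta^2-w(t)\big)\frac{\chi(t)}{2t}+o(1).$$
Since $\gamma$ is nonincreasing, $\chi+2t\gamma\le1$. Hence $w\ge2\alpha t^2$, and $t_*$ is finite. As $t\uparrow t_*$, either $w\to\delta^2$ or $\chi\to0$, which proves (a).

(b) For every radius $\delta'$ and every unit minimizer $z_*$ at radius $\delta$,
$$\rho_*(\delta')-\rho_*(\delta)\le(\delta'-\delta)|q(z_*)|.$$
Since $t\Lambda'=\chi w'/2>0$, the limit $\rho_\infty$ is strictly increasing in the radius below $\delta_c$. Taking $\delta'$ slightly above $\delta$ bounds $|q(z_*)|$ away from zero.

For fixed $\mu$ with $|\mu|=\delta$, the eigenvalue distribution of $A(\mu)$ tends to $\nu_\delta$. Normalized traces of Lipschitz functions deviate with probability $e^{-cn^2}$. By a net argument and (6), the convergence is therefore uniform in $\mu$. Finally, $\nu_\delta$ has no atoms [3].

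(c) Use the same inequality with $\delta_c<\delta'<\delta$. Both radii have the same $\rho_\infty$. □

Suppose the fraction in (b) is positive. Then whp the semidefinite bound $\max_\mu\lambda_1(A(\mu))$ is strictly below $\rho_*$. Also, the iteration that replaces $z$ by a lowest eigenvector of $G(z)$ has no fixed point. Indeed, equality or a fixed point would give a saddle point of (1), and then $\rho_*$ would be the smallest eigenvalue of $G(z_*)$.

**Example 1.** Let $\ell$ lie below the support of $\nu$, and suppose that $(\sigma^2+3\delta^2)g_2(\ell)\le1$ and $2\delta^2g_1(\ell)^2<\alpha$. Then (22) is solved up to $t_*$ by $\gamma=g_1(\ell)$ and $w=2\alpha t^2$, so
$$\rho_\infty=\ell+\delta\sqrt{2\alpha}-(\sigma^2+\delta^2)g_1(\ell).$$

Take $A=I-ee^T$ with $|e|=1$, no noise, $m=n$ and $\delta=1/2$. Then $\alpha_*=1$ and $\rho_\infty=1/\sqrt2-1/4$, and $\nu_\delta$ is the semicircle law on $[0,2]$. About $17\%$ of the eigenvalues of $G(z_*)$ lie below the optimal one, although the nominal eigenvalue is simple and well separated. Theorem 1 still applies.

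### 7.2 Sharpness of the constant

**Proposition 1.** *Let $A_0=0$, $\sigma=1$ and $\delta>1/\sqrt6$. For every sufficiently large $\alpha$, there is $\theta>0$ such that $\rho_*\le\rho_\infty-\theta$ whp.*

*Proof.* Let $\Xi(t)=2t^2+\delta^2t^4$. Rescale (22) to a schedule on $[0,1]$ and let $\alpha\to\infty$. Its terminal penalty is $\chi=\sqrt{2\alpha}/\delta+O(1)$. Moreover $w\to\delta^2t^2$, and $\gamma\to(1+3\delta^2t^2)^{-1/2}$ by (11). Expanding $1/h$ in (15) gives
$$\rho_\infty-\delta\sqrt{2\alpha}\to-\int_0^1\Big(\frac1\gamma+(1+3\delta^2t^2)\gamma\Big)dt=-\int_0^1\sqrt{\Xi''}\,dt.$$

On the other hand, (9) with $\chi=\sqrt{2\alpha}/\delta$ gives
$$\rho(z)-\delta\sqrt{2\alpha}\le z^TW_Az+\frac{\delta}{n\sqrt{2\alpha}}\sum_i\big(Y_i(z)^2-1\big)+o(1).$$
Multiply the right side by $-\beta n$ and form its partition function. Replace the fields $Y_i^2-1$, one at a time, by Gaussian fields with the same covariance $2R^4$. By Taylor expansion, each replacement changes the expected log-partition function by $O(\beta^3\alpha^{-3/2})$ when $\alpha\ge\beta^2$.

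Thus the expected minimum exceeds that of a Gaussian field with covariance $\Xi(R)/n$ by at most $O(\beta^2\alpha^{-1/2}+\beta^{-1}\log\beta)$. By [7, 13], the Gaussian minimum tends to
$$-\min_\phi\ \frac12\int_0^1\Big(\Xi''\phi+\frac1\phi\Big)dt,$$
where $\phi$ ranges over nonnegative, nonincreasing, concave functions. This is strictly less than $-\int\sqrt{\Xi''}$ unless $(\Xi'')^{-1/2}$ is concave on $[0,1]$, that is, unless $\delta^2\le1/6$.

Choose $\beta$ large and then $\alpha$ large, and use Gaussian concentration of $\rho_*$. □

## 8 Concluding remarks

For Gaussian uncertainty directions, and under either condition of Theorem 1, the robust RQ problem can be solved globally to any fixed accuracy with a bounded number of eigenvalue problems. This remains true when the optimal eigenvalue lies in the bulk of the spectrum.

The result is asymptotic, and the number of eigenvalue problems in our proof grows rapidly as $\varepsilon\to0$. We do not show that the iterations of [1] reach the global minimum. Proposition 1 shows that $\sqrt6$ is sharp for the value formula, but it is not a hardness result. The barrier for Lipschitz algorithms in [16] suggests that a computational gap opens there. Boxes, finite scenario sets and non-Gaussian directions are not covered by our proofs.

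## A Proof of Lemma 2

By (5), $\mathcal L$ is concave. Let $\hat\omega=\sup\{\omega<\ell_P:\mathcal L'(\omega)>0\}$ and $\Lambda=\sup\mathcal L$.

**Lower bound.** Fix $\omega<\ell_P$ and put $\gamma=G_P(\omega)$. Write $c_i$ for the entries of $\Delta$, and omit rows with $c_i=0$. Let $g,g',g''$ be independent standard Gaussian vectors.

By the Sudakov–Fernique inequality, replacing $v^TW'v$ by $2g^Tv/\sqrt n$ does not increase the expected minimum of $v^T(P+X)v$ over unit $v$. Next, write $2c_iy^2=\max_{u_i}(2u_iy-u_i^2/2c_i)$. For a lower bound that holds whp, Gordon's min–max inequality [9] lets us replace $u^TJv$ by $\sqrt{t/n}\,(|u|g'^Tv+g''^Tu)$.

Choose $u_i=2c_i\sqrt{t/n}\,g_i''/(1+2tc_i\gamma)$, and put $a=(\sqrt w\,g+\sqrt t\,|u|g')/\sqrt n$. For every unit $v$,
$$v^TPv+2a^Tv\ge\omega-a^T(P-\omega I)^{-1}a=\omega-\gamma(w+t|u|^2)+o(1).$$
Adding the remaining terms in $u$ gives $\mathcal L(\omega)+o(1)$. By concentration, $\lambda_1(P+X)\ge\Lambda-o(1)$ whp.

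**The bulk.** The eigenvalue distribution of $P+X$ converges to the free convolution of $\nu_P$ with a semicircle law and Marchenko–Pastur laws [20]. Additivity of the $R$-transform gives $G_{P+X}(\mathcal L(\omega))=G_P(\omega)$ for very negative $\omega$.

The function $G_P\circ\mathcal L^{-1}$ is real analytic on $(-\infty,\Lambda)$. The left endpoint of the support is a singularity of $G_{P+X}$, by Pringsheim's theorem. So the support lies in $[\Lambda,\infty)$, and the identity holds for all $\omega<\hat\omega$.

If $\hat\omega<\ell_P$, then $\mathcal L'(\hat\omega)=0$ and $G_{P+X}'$ blows up at $\Lambda$. Hence $\Lambda$ belongs to the support, and $\lambda_K(P+X)\to\Lambda$ for every fixed $K$.

**Outliers.** Let $\hat\omega=\ell_P$, and assume $\lambda_K(P)\to\ell_P$, which always holds for $K=1$. Partition $M=P+X$ and $J=[J_1\ J_2]$ according to the $K$ lowest eigenvectors of $P$ and their complement. Fix $\omega<\ell_P$, and put $b=\mathcal L(\omega)<\Lambda$, $\gamma=G_P(\omega)$ and $\mathcal R=(M_{22}-bI)^{-1}$.

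By the lower bound, $\mathcal R$ is positive definite and bounded whp. Also $\frac1n\operatorname{tr}\mathcal R\to\gamma$. For a row $r_i^T$ of $J_2$, the Sherman–Morrison formula gives $r_i^T\mathcal Rr_i\to t\gamma/(1+2tc_i\gamma)$.

Given $M_{22}$ and $J_2$, the columns of $M_{21}$ are independent centered Gaussian vectors with covariance $(wI+4tJ_2^T\Delta^2J_2)/n$. Furthermore, $M_{11}\to(\ell_P+2t\sum\alpha_jc_j)I_K$. The Schur complement $M_{11}-bI-M_{12}\mathcal RM_{21}$ therefore tends to
$$\Big(\ell_P-b-w\gamma+\sum_j\frac{2\alpha_jtc_j}{1+2tc_j\gamma}\Big)I_K=(\ell_P-\omega)I_K.$$
Testing $M$ on the vectors $(a,-\mathcal RM_{21}a)$, $a\in\mathbb R^K$, gives $\lambda_K(M)\le b+\ell_P-\omega+o(1)$. Let $\omega\uparrow\ell_P$. □
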